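\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{alg}{Algorithm}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\MDP}{\mathrm{MDP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\At}{\widetilde{A}}

\begin{document}

\title{The Monte Carlo Cost of Bayes Multiple Decision Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
A Bayes multiple decision function makes $M$ binary decisions at once by minimizing a posterior expected loss. Under dependence, this expectation is commonly replaced by a Monte Carlo average. This paper studies the cost of doing so when the loss is the false discovery proportion plus a fixed multiple $\lambda>0$ of the missed discovery proportion, as in Wu and Pe\~na (2011). For procedures that see only $R$ independent posterior draws, the minimax excess loss over all posteriors converges to $\lambda\min(1,\lambda)/(1+\lambda)$ whenever $R\to\infty$ and $R/M\to0$. A number of draws free of $M$ attains $1+\lambda$ times the Bayes loss, up to a small additive error. Guaranteeing any smaller factor takes order $M$ draws, even if all local false discovery rates are known and the posterior mass function can be evaluated polynomially often. For large $M$ and $M\le R\le M^2/\log M$, the minimax excess loss has order $M/R$, which improves on the standard bound of order $\sqrt{M/R}$. For procedures that see only joint posterior marginals, dimension of order $\sqrt M$ is necessary and sufficient for a small worst-case excess loss. The need for order $M$ draws persists in a gamma frailty model, for suitably chosen prior probabilities and data. It disappears for the other two loss pairs of Wu and Pe\~na and, on average over the data, under independent priors.

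\medskip
\noindent{\bf Keywords}: Decision-theoretic framework, False discovery proportion, Frailty, Minimax lower bound, Missed discovery proportion, Monte Carlo, Multiple testing.

\section{Introduction}\label{sec:intro}

High-throughput experiments call for a decision on each of a large number $M$ of variables, which we call \emph{genes}. Some unknown set $T$ of genes is non-null, and the analyst reports a set $A$ of discoveries. Two natural measures of error are the fraction of $A$ that lies outside $T$, the false discovery proportion (FDP), and the fraction of $T$ that lies outside $A$, the missed discovery proportion (MDP).

Wu and Pe\~na (2011) derived the Bayes multiple decision function (BMDF) for a class of losses that includes $\FDP+\lambda\,\MDP$. They showed that the Bayes action can be found quickly from $2M$ posterior expectations, whatever the dependence among the genes. They approximated these expectations by sequential Monte Carlo, without a bound on the resulting loss. We ask how far the Monte Carlo step can be improved. Suppose that the sampler is perfect, so that it returns $R$ independent posterior draws, and that the draws are processed in the best possible way. How close to the Bayes loss can one come, in the worst case over posteriors?

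Decision-theoretic treatments of multiple testing include M\"uller et al.\ (2004), Sun and Cai (2007) and Heller and Rosset (2021). The best Monte Carlo guarantee known to us for the present loss is the general one for sample average approximation (Kleywegt, Shapiro and Homem-de-Mello 2002), which for $2^M$ actions has order $\sqrt{M/R}$. Two works in machine learning are closest to ours. Waegeman et al.\ (2014) showed that, for the related F-measure, rules built on one-dimensional marginals can have a large excess loss under dependence. Cohen et al.\ (2024) studied the sum of the two proportions when a set-valued function is learned from one positive label per example, and placed the best approximation factor between $1.05$ and $5$. Their lower bound comes from partial observation and holds at every sample size. Here each draw is observed in full, and the difficulty lies in the number of draws.

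For fixed $\lambda$, the answer has two regimes. Throughout the range $1\ll R\ll M$, the minimax excess loss stays at the constant $\lambda\min(1,\lambda)/(1+\lambda)$, which is $1/2$ for equal costs, and the best approximation factor is $1+\lambda$. For $M\le R\le M^2/\log M$, it falls at the rate $M/R$. The reason for this fast rate is that Bayes actions for this loss satisfy a margin condition automatically. We also show that the same constant is a lower bound when the draws are replaced by all joint posterior marginals of dimension $o(\sqrt M)$, and that this order of dimension is sharp. The lower bounds concern the stated kinds of access to the posterior. They do not apply to calculations that exploit the formula of a particular model.

Section \ref{sec:setting} sets up the problem and states the main theorem. Section \ref{sec:upper} gives two procedures with their guarantees, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:concrete} treats frailty models, independent priors and the other loss pairs, and ends with a numerical illustration. Section \ref{sec:conclude} has closing remarks.

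\section{Decision-Theoretic Setting}\label{sec:setting}

\subsection{Posterior Expected Loss}

States of reality $T$ and actions $A$ are subsets of $[M]=\{1,\dots,M\}$. With $a\vee b=\max(a,b)$,
\[
\FDP(A,T)=\frac{|A\setminus T|}{|A|\vee1},\qquad \MDP(A,T)=\frac{|T\setminus A|}{|T|\vee1}.
\]
We divide the loss $C_0\FDP+C_1\MDP$ by $C_0$ and fix $\lambda=C_1/C_0\in(0,\infty)$. Constants implied by $O(\cdot)$ depend only on $\lambda$.

Let $\mu$ be the posterior distribution of $T$. Unless a model is specified, it is an arbitrary distribution on the subsets of $[M]$. Put
\[
p_m=\mu(m\in T),\qquad q_m=E_\mu\frac{I(m\in T)}{|T|\vee1},
\]
so that $1-p_m$ is the local false discovery rate of gene $m$. For a vector $v$, write $v(A)=\sum_{m\in A}v_m$. The posterior means of the two proportions are
\[
f(A)=1-\frac{p(A)}{|A|}\quad(A\ne\emptyset),\qquad f(\emptyset)=0,\qquad g(A)=q([M]\setminus A).
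\]
The posterior expected loss is $L_\mu(A)=f(A)+\lambda g(A)$, and its minimum $L_\mu^*$ is the \emph{Bayes loss}. If $|A|=k\ge1$, then
\begin{equation}\label{eq:sizek}
L_\mu(A)=1+\lambda q([M])-\frac1k\sum_{m\in A}(p_m+\lambda kq_m).
\end{equation}
The search of Wu and Pe\~na selects the $k$ largest values of $p_m+\lambda kq_m$ for each $k$, and then compares the sizes.

Let $b=\min(1,\lambda)$. The \emph{default action} is $\emptyset$ if $\lambda\le1$ and $[M]$ otherwise. Its loss never exceeds $b$. The function
\[
\psi(t)=\min\{(1+\lambda)t,\;b\},\qquad t\ge0,
\]
will appear in both the upper and the lower bounds.

\subsection{Monte Carlo Procedures}

An \emph{$R$-draw procedure} is a possibly randomized rule that maps independent draws $T_1,\dots,T_R$ from $\mu$ to an action $\At$. It knows $M$ and $\lambda$, and its computing time is unrestricted. The minimax excess loss is
\[
\mathcal E(M,R)=\inf_{\At}\,\sup_\mu\,\big\{EL_\mu(\At)-L_\mu^*\big\},
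\]
where the expectation is over the draws and the randomization.

\begin{thm}\label{thm:main}
Fix $\lambda>0$.
\begin{enumerate}
\item[(a)] If $R\to\infty$ and $R/M\to0$, then $\displaystyle\mathcal E(M,R)\to\frac{\lambda\min(1,\lambda)}{1+\lambda}$.
\item[(b)] There are $c_1,c_2>0$, depending only on $\lambda$, such that for all large $M$ and $1\le R\le M^2/\log M$,
\[
c_1\min(1,M/R)\le\mathcal E(M,R)\le c_2\min(1,M/R).
\]
\end{enumerate}
\end{thm}

The proof is completed in Section \ref{sec:assouad}.

\section{Monte Carlo Decision Functions}\label{sec:upper}

A hat on $p$, $q$, $f$, $g$ or $L$ means that $\mu$ is replaced by the empirical distribution $\hat\mu$ of the draws.

\subsection{Fewer Draws than Genes}

The \emph{plug-in action} $\hat A$ is a minimizer of $\hat L$. It can be very poor. Let $\lambda\ge1$, let $T$ consist of one uniformly chosen gene, and let $R=o(M)$. Then $\hat A$ is a nonempty set of sampled genes, so its true loss tends to the largest possible value $1+\lambda$, although $L_\mu^*\le1$. One extra comparison repairs this.

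\begin{alg}\label{alg:safe}{\bf (Safeguarded Plug-in)}
\begin{enumerate}
\item Compute a plug-in action $\hat A$.
\item Report $\hat A$ if $(1+\lambda)\hat L(\hat A)<b$, and report the default action otherwise.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:safe}
For all $M$, $R$ and $\mu$, the output of Algorithm \ref{alg:safe} satisfies
\[
EL_\mu(\At)\le\psi(L_\mu^*)+\left\{\frac{3\lambda}2+\frac{(1+\lambda)^2}{\lambda}\right\}\frac1{\sqrt R}.
\]
\end{thm}

\begin{pf}
We first control missed discoveries, using the usual bound for empirical means in a Hilbert space (see Gretton et al.\ 2012). For $A\subseteq[M]$, define $\Phi_A(m,t)=I(m\in A,\ t|A|<1)$ as an element of $L^2([M]\times(0,1))$, with counting measure on $[M]$. Then
\[
\langle\Phi_A,\Phi_T\rangle=\frac{|A\cap T|}{|A|\vee|T|\vee1},\qquad\|\Phi_A\|\le1.
\]
Put $W(A,T)=I(T\neq\emptyset)-\langle\Phi_A,\Phi_T\rangle$. This equals $\FDP\vee\MDP$ if both sets are nonempty, and $\MDP$ otherwise. Hence $\MDP\le W\le\FDP+\MDP$, and for every $A$,
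\begin{equation}\label{eq:g}
g(A)\le\hat f(A)+\hat g(A)+D_1,
\end{equation}
where
\[
D_1=|\hat\mu(T\ne\emptyset)-\mu(T\ne\emptyset)|+\|E_{\hat\mu}\Phi_T-E_\mu\Phi_T\|.
\]
The two terms have second moments at most $1/(4R)$ and $1/R$, so $ED_1\le3/(2\sqrt R)$.

For false discoveries, let $D_2=\sum_m\hat q_m|\hat p_m-p_m|$. By the symmetry of the draws,
\[
ED_2=E\left[\frac1{|T_1|\vee1}\sum_{m\in T_1}|\hat p_m-p_m|\right]\le\frac1{\sqrt R},
\]
because $E[(\hat p_m-p_m)^2\mid T_1]\le\{1+(R-1)/4\}/R^2\le1/R$.

Suppose that $(1+\lambda)\hat L(\hat A)<b$, and abbreviate $\hat f=\hat f(\hat A)$, $\hat g=\hat g(\hat A)$ and $k=|\hat A|$. Since $b(\hat f+\hat g)\le\hat L(\hat A)$, we have $1-\hat f-\hat g\ge\lambda/(1+\lambda)$. Let $m\in\hat A$. If $k\ge2$, then
\[
0\le\hat L(\hat A\setminus\{m\})-\hat L(\hat A)=\frac{\hat p_m-(1-\hat f)}{k-1}+\lambda\hat q_m.
\]
Thus $\hat p_m+\lambda k\hat q_m\ge1-\hat f$, which is also true for $k=1$. Every $T$ containing $m$ satisfies $1\le k/|T|+\MDP(\hat A,T)$, so $\hat p_m\le k\hat q_m+\hat g$. Together these give
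\[
(1+\lambda)k\hat q_m\ge1-\hat f-\hat g\ge\frac\lambda{1+\lambda}.
\]
Consequently,
\begin{equation}\label{eq:f}
f(\hat A)-\hat f\le\sum_{m\in\hat A}\frac{|\hat p_m-p_m|}k\le\frac{(1+\lambda)^2}\lambda D_2,
\end{equation}
where the sum is empty if $k=0$. By (\ref{eq:g}) and (\ref{eq:f}),
\[
L_\mu(\At)\le\psi(\hat L(\hat A))+\lambda D_1+\frac{(1+\lambda)^2}\lambda D_2.
\]
This also holds when $(1+\lambda)\hat L(\hat A)\ge b$, since then $\psi(\hat L(\hat A))=b$. Finally, $E\hat L(\hat A)\le L_\mu^*$ and $\psi$ is concave and nondecreasing, so Jensen's inequality gives the result.
\end{pf}

\subsection{More Draws than Genes}

Fast rates for plug-in classifiers are known under the assumption that little mass lies near the decision boundary (Audibert and Tsybakov 2007). For the present loss, a condition of this kind follows from optimality alone.

\begin{lem}\label{lem:margin}
Let $A^*$ be a Bayes action of size $k\ge1$. Put $\tau=p(A^*)/k$, $z_m=p_m+\lambda kq_m$ and $w_m=z_m-\tau$. Then $\tau>0$, $w_m\ge0$ on $A^*$, $w_m\le0$ off $A^*$, and
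\[
\#\{m:|w_m|\le x\}\le\beta x\quad\text{for }0\le x\le\tau/2,\qquad\text{where }\beta=\frac{4(1+\lambda)M}{\lambda\tau}.
\]
\end{lem}

\begin{pf}
If $\tau=0$, then $f(A^*)=1$ and $q(A^*)=0$, so $\emptyset$ would be strictly better. Hence $\tau>0$. Let $D$ be a set of size $t\ge1$. Then
\begin{align*}
0\le(k+t)\{L_\mu(A^*\cup D)-L_\mu^*\}&=-w(D)-\lambda tq(D)&&\text{if }D\cap A^*=\emptyset,\\
0\le(k-t)\{L_\mu(A^*\setminus D)-L_\mu^*\}&=w(D)-\lambda tq(D)&&\text{if }D\subseteq A^*.
\end{align*}
For $D=A^*$, both sides of the second identity vanish. Singletons give the signs of $w_m$. Taking for $D$ the part of $\{m:|w_m|\le x\}$ outside $A^*$, and then the part inside $A^*$, gives
\[
\lambda\,q(\{m:|w_m|\le x\})\le2x.
\]
Since $p_m\le Mq_m$, each gene with $|w_m|\le\tau/2$ has $(1+\lambda)Mq_m\ge z_m\ge\tau/2$. The bound on the count follows.
\end{pf}

\begin{alg}\label{alg:split}{\bf (Split-Sample Search)}
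\begin{enumerate}
\item From the first $\lceil R/2\rceil$ draws, compute an action $\hat A_k$ of least empirical loss among those of size $k$, for $k=0,\dots,M$.
\item Report the $\hat A_k$ with the least average loss on the remaining draws.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:fast}
For all $M$, $\mu$ and $R\ge2$, the output of Algorithm \ref{alg:split} satisfies
\[
EL_\mu(\At)-L_\mu^*\le\frac{210(1+\lambda)^2}\lambda\,\frac MR+(1+\lambda)\sqrt{\frac{2\log(M+1)}R}.
\]
\end{thm}

\begin{pf}
Step 2 compares $M+1$ actions on at least $R/3$ fresh draws, with losses in $[0,1+\lambda]$. By Hoeffding's maximal inequality, its expected excess over the best candidate is at most the second term. It remains to bound the excess of $\hat A_k$, where $k$ is the size of a Bayes action $A^*$. We may assume $k\ge1$, and we use the notation of Lemma \ref{lem:margin}.

Let $\xi_m=\hat z_m-z_m$ be the estimation error in Step 1, and let $\Delta$ be the symmetric difference of $\hat A_k$ and $A^*$. By (\ref{eq:sizek}) and the inequality $\hat z(\hat A_k)\ge\hat z(A^*)$,
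\[
k\{L_\mu(\hat A_k)-L_\mu^*\}=\sum_{m\in\Delta}|w_m|\le\sum_{m\in\Delta}|\xi_m|.
\]
The left side is therefore at most $\sum_{m\in\Delta}(2|\xi_m|-|w_m|)$. Its mean is at most $\sum_{m=1}^Me_m$, where $e_m=E(2|\xi_m|-|w_m|)_+$.

Put $v=(1+\lambda)k/\lceil R/2\rceil$. Since $\hat z_m$ averages $\lceil R/2\rceil$ independent variables in $[0,(1+\lambda)k]$ with mean $z_m$,
\[
E\xi_m^2\le vz_m,\qquad E\xi_m^4\le v^3z_m+3v^2z_m^2.
\]
The inequality $(2t-1)_+\le\min(2t,t^2,2t^4)$ for $t\ge0$ now yields
\[
e_m\le\min\left\{2\sqrt{vz_m},\ \frac{vz_m}{|w_m|},\ \frac{2(v^3z_m+3v^2z_m^2)}{|w_m|^3}\right\}.
\]
If $|w_m|>\tau/2$, then $z_m\le3|w_m|$ and $e_m\le3v$. The remaining genes have $z_m\le3\tau/2$. If $\tau\le v$, they too have $e_m\le3v$. If $\tau>v$, put $s=\sqrt{v\tau}$; they then have $e_m\le17s\min\{1,(s/|w_m|)^3\}$. By Lemma \ref{lem:margin}, the $i$th smallest $|w_m|$ among them is at least $i/\beta$, so they contribute at most
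\[
17s\int_0^\infty\min\{1,(\beta s/x)^3\}\,dx=\frac{51}2\beta s^2=\frac{102(1+\lambda)}\lambda Mv.
\]
In all cases $\sum_me_m\le105(1+\lambda)Mv/\lambda$. Dividing by $k$ gives the first term.
\end{pf}

\section{Lower Bounds}\label{sec:lower}

\subsection{A Family of Posteriors}\label{sec:family}

The posteriors below weigh two explanations of the data. Either a large \emph{core} of genes is non-null, or a few genes from a hidden set are. The hidden set is small relative to the core, so reporting all of it adds little to the FDP. But each draw reveals only a few of its members.

Fix integers $u\ge2$ and $\ell\ge1$, and put
\[
\eps=1/u,\qquad J=\lfloor M/(2u^3\ell)\rfloor,\qquad h=J\ell,\qquad n=uh,\qquad N=u^3h.
\]
Choose disjoint sets $C,P\subseteq[M]$, the core and the \emph{pool}, of sizes $n$ and $N$. Let $\delta_C$ denote the point mass at $C$.

\begin{lem}\label{lem:family}
Let $\mu=(1-\alpha)\delta_C+\alpha\nu$, where $0<\alpha<1$ and $\nu$ is concentrated on nonempty subsets of $P$ with at most $\eps h$ elements. Put
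\[
y_\nu(A)=I(|A|\le\eps N)\,E_\nu\frac{|A\cap T|}{|T|}.
\]
Then every action satisfies $L_\mu(A)\ge\psi(\alpha)-(1+\lambda)\eps-\lambda y_\nu(A)$. If $\nu$ is concentrated on subsets of $H\subseteq P$, then $L_\mu^*\le\alpha+|H|/n$.
\end{lem}

\begin{pf}
If $|A|>\eps N=n/\eps$, then $f(A)\ge1-\eps$, since $|T|\le n$. If $|A|<h=\eps n$, then
\[
g(A)\ge(1-\alpha)(1-\eps)+\alpha\{1-y_\nu(A)\}\ge1-\eps-y_\nu(A).
\]
If $h\le|A|\le\eps N$, then $f(A)\ge\alpha(1-\eps)$ and $g(A)\ge\alpha\{1-y_\nu(A)\}$. The first claim follows because $\psi(\alpha)$ is the least of $1$, $\lambda$ and $(1+\lambda)\alpha$. For the second, $g(C\cup H)=0$ and $f(C\cup H)\le1-(1-\alpha)n/(n+|H|)$.
\end{pf}

We shall also use the fact that moving $\mu$ by $\eta$ in total variation changes each $L_\mu(A)$ by at most $(1+\lambda)\eta$.

\subsection{Fewer Draws than Genes}

The next theorem shows that the function $\psi$ in Theorem \ref{thm:safe} cannot be lowered with $o(M)$ draws, even for procedures with much more information. They may, for example, weight proposals built from the $p_m$, run polynomially many Metropolis steps, or compute all single-gene conditional probabilities at each draw.

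\begin{thm}\label{thm:lower}
Let $0<\alpha<1$ and $\gamma>0$, and let $d\ge1$ be an integer. There is $c>0$ such that the following holds for all large $M$. Consider any randomized procedure whose access to $\mu$ consists of the exact values $p_1,\dots,p_M$, at most $cM$ independent draws, and the exact masses of at most $M^d$ adaptively chosen states. Then for some $\mu$,
\begin{equation}\label{eq:gap}
L_\mu^*\le\alpha+\gamma\qquad\text{and}\qquad EL_\mu(\At)\ge\psi(\alpha)-\gamma.
\end{equation}
\end{thm}

\begin{pf}
Take $\ell=d+2$, and suppose that the number of draws is $R\le\eps J$. We may supply all draws at the outset. Let $B_1,\dots,B_J$ be a uniformly random sequence of disjoint $\ell$-subsets of $P$, called blocks. Let $H$ be their union and $\nu$ the uniform distribution on them. Define
\[
\mu=(1-\eta)\{(1-\alpha)\delta_C+\alpha\nu\}+\eta\,\delta_{P\setminus H},\qquad\eta=\frac\alpha{J+\alpha}.
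\]
Every pool gene has $p_m=\eta$, so $p$ does not depend on the blocks. The probability that some draw equals $P\setminus H$ is at most $R\eta\le\eps$.

Suppose that no draw does. Condition on the mixture labels of the draws, on the drawn blocks, and on the randomization. Consider a fictitious run in which a query receives its true mass if it is $C$ or a drawn block, and receives $0$ otherwise. Stop this run, with an arbitrary output, if it is undefined or exceeds the query budget. Its queries and its output $A'$ are fixed by the conditioning.

Let $N'\ge N/2$ be the number of pool genes outside the drawn blocks. Each undrawn block is a uniform $\ell$-subset of these genes. The union of the undrawn blocks is also a uniform subset, of size between $\ell$ and $N'/2$. The probability that some fictitious query equals an undrawn block or $P\setminus H$ is therefore at most
\[
M^d(J+1)\Big/\binom{N'}{\ell},
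\]
which tends to $0$ as $M\to\infty$. Otherwise the real and fictitious runs agree.

The drawn blocks contribute at most $R/J\le\eps$ to $y_\nu(A')$. The others contribute at most $\eps N/N'\le2\eps$ in expectation. Removing the conditioning gives $Ey_\nu(\At)\le4\eps+o(1)$, so the same bound holds for some fixed choice of blocks. Since $\eta\to0$, Lemma \ref{lem:family} gives
\[
L_\mu^*\le\alpha+\eps+o(1),\qquad EL_\mu(\At)\ge\psi(\alpha)-(1+5\lambda)\eps-o(1).
\]
Take $u$ large and $c=1/(4u^4\ell)$.
\end{pf}

Wu and Pe\~na suggested stabilizing the MDP by using the denominator $|T|+1$. The proof works for every fixed $\ell\ge d+2$, and on its posteriors this adjustment changes the loss by at most $\lambda/(\ell+1)$. Theorem \ref{thm:lower} therefore holds for the adjusted loss too.

\subsection{More Draws than Genes}\label{sec:assouad}

\begin{thm}\label{thm:assouad}
There is $c_1>0$, depending only on $\lambda$, such that $\mathcal E(M,R)\ge c_1\min(1,M/R)$ for all large $M$ and $1\le R\le M^2/\log M$.
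\end{thm}

\begin{pf}
We use Assouad's method (see Tsybakov 2009). In this proof only, put
\[
n=\lceil M/2\rceil,\quad\zeta=\tfrac14\min\{1,\sqrt{\lambda n/R}\},\quad j=\lfloor c\zeta n\rfloor,\quad s=\frac1{\lambda n+2j},\quad\alpha=2js,
\]
where $c>0$ is a small constant depending on $\lambda$. Note that $1-\alpha=\lambda ns$, and that $\zeta n\to\infty$ uniformly in $R$. For small $c$ and large $M$ we thus have $j\ge c\zeta n/2$, $n+2j\le M$, $\alpha\le\lambda/(1+\lambda)$ and $1-\alpha\ge2s$.

Take a core $C$ of size $n$ and $j$ disjoint pairs of further genes. In each pair, independently and uniformly, call one gene heavy and the other light. Let $\mu$ give mass $1-\alpha$ to $C$, mass $s(1+\zeta)$ to each heavy singleton, and mass $s(1-\zeta)$ to each light singleton.

We have $L_\mu(C)=(1+\lambda)\alpha\le L_\mu(\emptyset)$. Core genes have the largest $p_m$, so adding them to a nonempty action does not increase its loss. Neither does then removing genes with $p_m=0$. We may therefore assume that the output is $C\cup B$, with $B$ a set of paired genes. Let $t=|B|$, and let $D$ be the number of heavy genes in $B$ minus the number of light ones. Then $p(B)=q(B)=s(t+\zeta D)$, and
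\[
L_\mu(C\cup B)=(1+\lambda)\alpha-\lambda s\zeta D-\left\{\frac{(1-\alpha)t^2}{n(n+t)}+\frac{p(B)}{n+t}\right\}.
\]
The term in braces lies between $0$ and $(4+2/\lambda)j^2/n^2$. Comparison with the set of all heavy genes gives
\begin{equation}\label{eq:assouad}
L_\mu(C\cup B)-L_\mu^*\ge\lambda s\zeta(j-D)-(4+2/\lambda)j^2/n^2.
\end{equation}

Two posteriors that differ in one pair have Kullback--Leibler divergence $2s\zeta\log\{(1+\zeta)/(1-\zeta)\}\le8s\zeta^2$. By Pinsker's inequality, the laws of $R$ draws from them are within $2\zeta\sqrt{Rs}\le1/2$ in total variation. Each pair hence contributes at most $1/2$ to $ED$, and $ED\le j/2$. Since $\lambda s\ge1/\{(1+\lambda)n\}$, the right side of (\ref{eq:assouad}) has mean at least
\[
\frac{j\zeta}n\left\{\frac1{2(1+\lambda)}-(4+2/\lambda)c\right\}\ge\frac{c\,\zeta^2}{8(1+\lambda)}
\]
for small $c$. As $\zeta^2$ has order $\min(1,M/R)$, the theorem follows.
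\end{pf}

\noindent{\bf Proof of Theorem \ref{thm:main}: }The maximum of $\psi(t)-t$ is $\lambda b/(1+\lambda)$, attained at $t=b/(1+\lambda)$. Part (a) follows from Theorem \ref{thm:safe}, and from Theorem \ref{thm:lower} with $\alpha=b/(1+\lambda)$ and arbitrarily small $\gamma$. The lower bound in (b) is Theorem \ref{thm:assouad}. For the upper bound, use the default action if $R\le M$. Otherwise use Theorem \ref{thm:fast}, whose second term is $O(M/R)$ when $R\le M^2/\log M$.\hfill$\square$

\subsection{Joint Marginals in Place of Draws}

One might try to avoid sampling by computing pairwise or higher-order posterior probabilities. A \emph{$d$-marginal procedure} is a possibly randomized rule that depends on $\mu$ only through the exact values $\mu(S\subseteq T)$ for $|S|\le d$. Linial and Nisan (1990) found a threshold at order $\sqrt M$ for approximating the probability of a union of $M$ events from such information. We show that the same threshold governs the choice of action. The polynomial estimate in (b) follows Nisan and Szegedy (1994), and the passage by duality to matching marginals follows Bogdanov et al.\ (2016). The additional step is to match many posteriors at once while moving each only slightly.

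\begin{thm}\label{thm:marginal}
(a) For $M\ge2$ and $d\ge1$, some $d$-marginal procedure has excess loss at most $2\lambda\exp(-2d/\sqrt M)$ for every $\mu$.

(b) Given $0<\alpha<1$ and $\gamma>0$, there is $c>0$ such that, for all large $M$ and $1\le d\le c\sqrt M$, every $d$-marginal procedure satisfies (\ref{eq:gap}) for some $\mu$.
\end{thm}

\begin{pf}
(a) Let $\chi_d$ be the Chebyshev polynomial of degree $d$, and put
\[
Q(r)=\chi_d\Big(\frac{M+1-2r}{M-1}\Big)\Big/\chi_d\Big(\frac{M+1}{M-1}\Big).
\]
The denominator is at least $\frac12\{(\sqrt M+1)/(\sqrt M-1)\}^d$, so $|Q|\le2\exp(-2d/\sqrt M)$ on $[1,M]$. Since $Q(0)=1$, the function $\varphi(r)=\{1-Q(r)\}/r$ is a polynomial of degree $d-1$. The numbers $q'_m=E_\mu[I(m\in T)\varphi(|T|)]$ are thus available to the procedure, and $\sum_m|q'_m-q_m|\le2\exp(-2d/\sqrt M)$. Minimizing the loss with $q'$ in place of $q$ incurs an excess of at most $\lambda\sum_m|q'_m-q_m|$.

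(b) Use the sets of Section \ref{sec:family} with $\ell=1$. Put $K=u^3$ and $r_0=4K^3u^2$, and suppose that $4d^2r_0\le N-1$. Let $\varphi$ be a polynomial of degree at most $d$, with supremum norm $\|\varphi\|$ on $[1,N]$. Markov's polynomial inequality states that $|\varphi'|\le2d^2\|\varphi\|/(N-1)$ there. Each point of $[1,N]$ is within $r_0$ of one of the integers $r_0,\dots,N$, so $\|\varphi\|\le2\max_{r=r_0,\dots,N}|\varphi(r)|$. By the Hahn--Banach theorem, there are weights $\omega_r$ such that, for all such $\varphi$,
\begin{equation}\label{eq:dual}
\varphi(1)=\sum_{r=r_0}^N\omega_r\varphi(r),\qquad\sum_{r=r_0}^N|\omega_r|\le2.
\end{equation}

Split $P$ into sets $H_1,\dots,H_K$ of size $h$. Let $\nu_{i,r}$ be the law of the set formed by one uniform gene of $H_i$ and a uniform $(r-1)$-subset of the other $N-1$ pool genes. For $S\subseteq P$ with $1\le|S|=j\le d$, in falling factorial notation,
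\[
\nu_{i,r}(S\subseteq T)=\frac{|S\cap H_i|}h\,\frac{(r-1)_{j-1}}{(N-1)_{j-1}}+\Big(1-\frac{|S\cap H_i|}h\Big)\frac{(r-1)_j}{(N-1)_j},
\]
a polynomial in $r$ of degree at most $d$. The average $U_r=K^{-1}\sum_i\nu_{i,r}$ is uniform on the $r$-subsets of $P$. The density of $\nu_{i,r}$ with respect to $U_r$ is $K|T\cap H_i|/r$, which has variance at most $K/r$ under $U_r$. Hence $\|\nu_{i,r}-U_r\|_1\le\sqrt{K/r}$.

Define the signed measures $\sigma_i=\sum_r\omega_r(\nu_{i,r}-U_r)$, each of total mass zero. By (\ref{eq:dual}), $\sigma_i$ and $\nu_{i,1}-U_1$ agree on every event $\{S\subseteq T\}$ with $|S|\le d$. The measure $\bar\sigma=\sum_i|\sigma_i|$ has mass $\eta\le2K\sqrt{K/r_0}=\eps$. Thus
\[
\nu_i'=\frac{\nu_{i,1}+\bar\sigma-\sigma_i}{1+\eta}
\]
is a probability measure within $\eps$ of $\nu_{i,1}$ in total variation. On the events just mentioned it agrees with $(U_1+\bar\sigma)/(1+\eta)$, which does not depend on $i$.

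The output therefore has the same law under each $\mu_i=(1-\alpha)\delta_C+\alpha\nu_i'$. For every $A$,
\[
\frac1K\sum_iy_{\nu_{i,1}}(A)=I(|A|\le\eps N)\frac{|A\cap P|}N\le\eps.
\]
By Lemma \ref{lem:family}, some $\mu_i$ has $EL_{\mu_i}(\At)\ge\psi(\alpha)-O(\eps)$, while $L^*_{\mu_i}\le\alpha+O(\eps)$. Take $u$ large, and then $c$ small enough that $4d^2r_0\le N-1$.
\end{pf}

\section{Some Concrete Models}\label{sec:concrete}

\subsection{Frailty Dependence and Dependent Priors}

Consider the gamma frailty example of Wu and Pe\~na, with one observation per gene. Gene $m$ is non-null with prior probability $\pi_m\in(0,1)$, independently of the others. Null observations are independent standard exponentials, independent of everything else. Given a frailty $Z\sim\mathrm{Gamma}(\kappa,\kappa)$, the non-null observations are independent with survival function $\exp\{-Z\Lambda(x)\}$, where $\Lambda(x)=\kappa(e^{x/(2\kappa)}-1)$. Marginally they are exponential with rate $1/2$. Integrating out $Z$ gives
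\begin{equation}\label{eq:frailty}
\mu(\{T\})\propto\frac{\Gamma(\kappa+|T|)}{(\kappa+\sum_{m\in T}t_m)^{\kappa+|T|}}\prod_{m\in T}v_m,\qquad t_m=\Lambda(x_m),\quad v_m=\frac{\pi_m\Lambda'(x_m)e^{x_m}}{1-\pi_m}.
\end{equation}
Any positive values of the $t_m$ and $v_m$ arise from suitable data and prior probabilities.

\begin{prop}\label{prop:models}
Let $0<\alpha<1$ and $\gamma,\kappa>0$. There is $c>0$ such that the following hold for all large $M$ and $R\le cM$.
\begin{enumerate}
\item[(a)] Every $R$-draw procedure satisfies (\ref{eq:gap}) for some posterior of the form (\ref{eq:frailty}).
\item[(b)] There is a model with a dependent prior and conditionally independent observations in which every $R$-draw procedure satisfies (\ref{eq:gap}), with both losses averaged over the data.
\end{enumerate}
\end{prop}

\begin{pf}
Use the sets of Section \ref{sec:family} with $\ell=1$. Let $H$ be a uniformly random subset of $P$ of a given size. Let $\nu_H$ first choose a size from a fixed law with mean at most $\bar\ell$, and then a uniform subset of $H$ of that size. Take $R$ draws from $\mu_H=(1-\alpha)\delta_C+\alpha\nu_H$, and let $S$ be the set of pool genes seen. Then $E|S|\le R\bar\ell$. Given the draws, $H$ is uniform among the sets of its size that contain $S$, so each unseen pool gene belongs to it with probability at most $|H|/N$. Hence
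\begin{equation}\label{eq:unseen}
E\left[I(|\At|\le\eps N)\frac{|\At\cap H|}{|H|}\right]\le\frac{R\bar\ell}{|H|}+\eps.
\end{equation}

(a) Take $|H|=h$, and choose $\rho\in(0,1)$ with $(1-\rho)^\kappa<\eps$. In (\ref{eq:frailty}), let $v_m\to0$ off $C\cup H$. On $H$, put $v_m=\kappa\rho/h$ and let $t_m\to0$. On $C$, put $t_m=t$ and $v_m=at^{1+\kappa/n}$, and then let $t\to\infty$. A state with $i\ge1$ core genes and $j$ genes of $H$ has weight of order $t^{\kappa(i/n-1)-j}$. This vanishes unless the state is $C$, whose weight tends to $a^n\Gamma(\kappa+n)$. For a suitable $a>0$, the limit is thus $\mu_H$, with
\[
\nu_H(|T|=j)\propto\binom hjh^{-j}\rho^j\,\Gamma(\kappa+j).
\]
As $h\to\infty$, these weights increase to $\rho^j\Gamma(\kappa+j)/j!$. The size law and its mean therefore converge to those of a negative binomial law with mass $(1-\rho)^\kappa$ at zero. So $\bar\ell$ can be taken free of $M$, and $\nu_H(1\le|T|\le\eps h)\ge1-\eps$ for large $M$.

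Apply Lemma \ref{lem:family} to $\nu_H$ conditioned on this event. Its $y_\nu(\At)$ is the variable in (\ref{eq:unseen}). If $R\le\eps h/\bar\ell$, then some $H$ has $EL_{\mu_H}(\At)\ge\psi(\alpha)-O(\eps)$ and $L^*_{\mu_H}\le\alpha+O(\eps)$. Both quantities are continuous in the posterior for fixed $M$ and $R$. For large $u$, a posterior (\ref{eq:frailty}) close enough to $\mu_H$ therefore satisfies (\ref{eq:gap}).

(b) A priori, let $T=C$ with probability $1-\alpha$, and otherwise let $T$ be one uniform pool gene. Given $T$, a pool gene has $X_m=1$ if it is non-null and $X_m\sim\mathrm{Bernoulli}(h/N)$ if it is null, independently across genes. The other observations are fair coin tosses. With $H=\{m\in P:X_m=1\}$, the posterior is $(1-\alpha')\delta_C+\alpha'\nu_H$, where $\nu_H$ is uniform on the singletons of $H$ and
\[
\alpha'=\frac{\alpha|H|}{\alpha|H|+(1-\alpha)h}.
\]
Here $|H|/h\to1$ and $\alpha'\to\alpha$ in probability, and $H$ is uniform given its size. Apply (\ref{eq:unseen}) and Lemma \ref{lem:family} conditionally on $|H|$, with $R\le\eps h$ and $u$ large. Bounded convergence completes the proof.
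\end{pf}

\subsection{Other Loss Pairs and Independent Priors}

Wu and Pe\~na considered two further pairs of losses. One combines the false positive and false negative proportions, $\mathrm{FP}=|A\setminus T|/M$ and $\mathrm{FN}=|T\setminus A|/M$. The other combines the FDP with the false nondiscovery proportion, $\mathrm{FNP}=|T\setminus A|/\{(M-|A|)\vee1\}$. For these, the number of draws need not grow with $M$. The same is true on average under an independent prior, so Proposition \ref{prop:models}(a) cannot be strengthened to typical data. We do not seek the best rates here.

\begin{prop}\label{prop:easy}
(a) For $\mathrm{FP}+\lambda\,\mathrm{FN}$ and for $\FDP+\lambda\,\mathrm{FNP}$, some $R$-draw procedure has excess loss $O(R^{-1/3})$, uniformly in $M$ and $\mu$.

(b) For $\FDP+\lambda\,\MDP$, suppose that the prior is independent Bernoulli with $s=\sum_m\pi_m>0$ known. Whatever the data model, some $R$-draw procedure has excess loss $O(R^{-1/3})$ on average over the data.
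\end{prop}

\begin{pf}
Put $\eps=R^{-1/3}$, and let $\|\cdot\|$ be the Euclidean norm. Minimizing $\hat L$ over a fixed class $\mathcal B$ of actions gives expected loss at most $\min_{\mathcal B}L+E\max_{\mathcal B}|\hat L-L|$.

(a) We have $E\|\hat p-p\|\le\sqrt{M/R}$. For the first loss, $|\hat L-L|\le(1+\lambda)\|\hat p-p\|/\sqrt M$ for all actions. For the second, let $\mathcal B$ consist of $\emptyset$, $[M]$, and the actions with size in $[\eps M,(1-\eps)M]$. Replacing a smaller action by $\emptyset$ costs at most $\lambda\eps$, and replacing a larger one by $[M]$ costs at most $\eps$. On $\mathcal B$, $|\hat L-L|\le(1+\lambda)\|\hat p-p\|/\sqrt{\eps M}$. The total is $O(\eps+(\eps R)^{-1/2})$.

(b) Let $V=I(T\neq\emptyset)/(|T|\vee1)$. Under the prior, $E|T|=s$ and
\[
EV\le2E\frac1{|T|+1}=2\int_0^1\prod_m(1-\pi_mx)\,dx\le\frac2s.
\]
Let $\mathcal B$ consist of $\emptyset$, $[M]$, and the actions with size in $[\eps s,s/\eps]$. Replacing a smaller action by $\emptyset$ costs at most $\lambda\eps sE_\mu V$, and replacing a larger one by $[M]$ costs at most $\eps E_\mu|T|/s$. Both have mean $O(\eps)$ over the data. For sizes in $[\eps s,s/\eps]$,
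\[
|\hat L-L|\le\frac{\|\hat p-p\|}{\sqrt{\eps s}}+\lambda\sqrt{s/\eps}\,\|\hat q-q\|+\lambda|\hat q([M])-q([M])|.
\]
Over data and draws, $E\|\hat p-p\|^2\le s/R$ and $E\|\hat q-q\|^2\le2/(sR)$. The last term, and the errors at $\emptyset$ and $[M]$, have mean $O(R^{-1/2})$. The total is again $O(\eps+(\eps R)^{-1/2})$.
\end{pf}

\subsection{An Illustration}

The loss can be substantial at realistic sizes. Wu and Pe\~na used $1000$ particles in a simulation with $500$ genes, and their full microarray has $41268$ genes. Take $M=41268$, $R=1000$ and $\lambda=1$. Let the core have $15000$ genes, and let $H$ be a uniformly chosen set of $1500$ of the other $N=26268$. Let $T$ be the core or one uniform gene of $H$, with equal probability. The action $C\cup H$ has loss $1-7500.5/16500<0.55$.

Let $S$ be the set of genes of $H$ seen in the draws. By Hoeffding's inequality, $|S|\le550$ with probability at least $1-e^{-5}$. As in the proof of Theorem \ref{thm:assouad}, we may assume that the output contains the core. Given the draws, each gene outside the core has $Eq_m\ge(1-|S|/1500)/(2N)$. An output with $t$ such genes thus has conditional expected loss at least
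\[
1-\frac{7500.5}{15000+t}+\frac12\Big(1-\frac{|S|}{1500}\Big)\Big(1-\frac tN\Big).
\]
This is concave in $t$. When $|S|\le550$, it exceeds $0.816$ at both $t=0$ and $t=N$. Hence every $1000$-draw procedure has expected loss above $0.81$ for some $H$, against a Bayes loss below $0.55$.

\section{Concluding Remarks}\label{sec:conclude}

The three loss pairs of Wu and Pe\~na fit one search algorithm, but they make different demands on the sampler. Two of them can be handled with a number of draws free of $M$. For the pair (FDP, MDP) and arbitrary posteriors, even a perfect sampler cannot guarantee a factor below $1+C_1/C_0$ until the number of draws has the order of the number of genes.

A method that does better with fewer draws must use more about the posterior than Theorem \ref{thm:lower} allows. Numerical integration over a one-dimensional frailty is one such method. The sequential sampler of Wu and Pe\~na also uses additional structure, namely likelihoods for subsets of genes, and we have not analyzed that sampler itself. Our upper bounds assume independent draws, and extending them to weighted, dependent particles remains open. So does the exact order of $\mathcal E(M,R)$ for $R$ much larger than $M^2/\log M$.

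\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Audibert, J.-Y., and Tsybakov, A. B. (2007), ``Fast Learning Rates for Plug-in Classifiers,'' \emph{The Annals of Statistics}, 35, 608--633.
\item Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016), ``Bounded Indistinguishability and the Complexity of Recovering Secrets,'' in \emph{Advances in Cryptology: CRYPTO 2016}.
\item Cohen, L., Mansour, Y., Moran, S., and Shao, H. (2024), ``Probably Approximately Precision and Recall Learning,'' arXiv:2411.13029.
\item Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B., and Smola, A. (2012), ``A Kernel Two-Sample Test,'' \emph{Journal of Machine Learning Research}, 13, 723--773.
\item Heller, R., and Rosset, S. (2021), ``Optimal Control of False Discovery Criteria in the Two-Group Model,'' \emph{Journal of the Royal Statistical Society, Series B}, 83, 133--155.
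\item Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. (2002), ``The Sample Average Approximation Method for Stochastic Discrete Optimization,'' \emph{SIAM Journal on Optimization}, 12, 479--502.
\item Linial, N., and Nisan, N. (1990), ``Approximate Inclusion-Exclusion,'' \emph{Combinatorica}, 10, 349--365.
\item M\"uller, P., Parmigiani, G., Robert, C., and Rousseau, J. (2004), ``Optimal Sample Size for Multiple Testing: The Case of Gene Expression Microarrays,'' \emph{Journal of the American Statistical Association}, 99, 990--1001.
\item Nisan, N., and Szegedy, M. (1994), ``On the Degree of Boolean Functions as Real Polynomials,'' \emph{Computational Complexity}, 4, 301--313.
\item Sun, W., and Cai, T. T. (2007), ``Oracle and Adaptive Compound Decision Rules for False Discovery Rate Control,'' \emph{Journal of the American Statistical Association}, 102, 901--912.
\item Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, New York: Springer.
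\item Waegeman, W., Dembczy\'nski, K., Jachnik, A., Cheng, W., and H\"ullermeier, E. (2014), ``On the Bayes-Optimality of F-Measure Maximizers,'' \emph{Journal of Machine Learning Research}, 15; arXiv:1310.4849.
\item Wu, W., and Pe\~na, E. A. (2011), ``Bayes Multiple Decision Functions,'' arXiv:1110.0043.
\end{list}

\end{document}
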